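\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}
\def\D{\mathcal D}
\def\E{{\rm E}}

\title{Forensic identification with a self-fed database: the island formulas as lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual evaluation of a database match assumes that membership of the database has nothing to do with a person's profile. This fails if offenders are enrolled when caught and a hit closes the case, because an offender whose double is on file is then never enrolled. We study such a self-fed database in a closed population whose members offend at constant rates, proportional to their prior probabilities. Under a uniform prior, the probability that a hit is with the criminal rises from the classical solution of the island problem to Yellin's formula, and no further. Our main result is that at any given hit rate no other prior does worse, provided the number of bearers of the profile has the same distribution from the viewpoint of each bearer. A Poisson version covers independent profiles with unequal frequencies. For independent profiles with a common frequency, we show that the arrival of further offenders can at most double the odds on a correct hit. Finally, for every symmetric matching relation and every prior, Yellin's formula remains a lower bound in the limit of large times. This follows from an inequality for graphs: the random greedy independent set, with vertices picked in proportion to their weights, attains the weighted Caro--Wei bound in expectation.
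\end{abstract}

\section{Introduction}
Two men have the same forensic profile. The first is caught after a burglary, and his profile is put on file. A year later the second also commits a burglary. His trace produces a single hit, and the first man is blamed. Had the search failed, the police might have gone on to catch the second man and enrol him. As it is, he stays out of the database, however many crimes he goes on to commit. Nothing in the records looks wrong, since every hit is unique.

Questions of this kind are usually discussed in terms of the island problem \cite{Eg,BD,DM}. One of $N+1$ inhabitants is the criminal, and we have the information $I$ that he bears a characteristic $\Gamma$. Let $U$ be the number of bearers. Under a uniform prior there are two well-known formulas,
\begin{equation}\label{two}
\frac{1}{\E(U\mid I)}\qquad\mbox{and}\qquad \E(U^{-1}\mid I).
\end{equation}
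The first is the probability of guilt of a randomly chosen inhabitant who turns out to have $\Gamma$. It equals $1/(1+Np)$ if all inhabitants have $\Gamma$ independently with probability $p$. The second, due to Yellin \cite{Ye}, applies when inhabitants are tested in random order until a bearer is found.

Slooten and Meester \cite{SM} compare these formulas, and point out that the uniform prior is an obstacle to their use in court. They also define the \emph{effectiveness} of a database as the probability that a unique hit is with the criminal. If the database has $n$ members and contains the criminal with probability $q_n$, they find the corresponding odds to be
\begin{equation}\label{sm}
\frac{q_n}{np\,(1-q_n)}.
\end{equation}
These odds may fall for a while as the database grows, but they tend to infinity as it approaches completeness. Here, as in other treatments of database searches \cite{BD2,St,So}, the members are selected without regard to their profiles. We ask what the effectiveness is when the database is filled by the very investigations in which it is used, as in the story above. We call such a database \emph{self-fed}. In our model the population is closed, everybody offends at a constant rate, and a hit ends the investigation.

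The answer is governed by the two formulas \eqref{two}, and as lower bounds they turn out not to need the uniform prior.
\begin{enumerate}
\item Under a uniform prior, the effectiveness is a nondecreasing function of the hit rate, which runs from the first formula to the second. We call this function the \emph{island curve}.
\item Suppose that the distribution of $U$, given that $x$ has $\Gamma$, is the same for all $x$. Then for \emph{every} prior the effectiveness lies on or above the island curve (Theorem \ref{main}). This allows for an uncertain frequency, and for families of a common size and structure, among which the prior may be distributed in any way. A Poisson version holds for independent profiles with unequal frequencies (Theorem \ref{het}).
\item For independent profiles with a common frequency we find the exact replacement of \eqref{sm}. The odds after any number of offenders are at most twice the odds after any smaller number (Theorem \ref{classic}).
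\item Replace equality of profiles by an arbitrary symmetric relation of resemblance. For every prior, Yellin's formula is a lower bound for the limiting effectiveness (Theorem \ref{greedy}). If each individual is expected to match at most $\Lambda$ individuals, himself included, the effectiveness is at least $1/\Lambda$ at all times (Theorem \ref{mean}).
\end{enumerate}
Like \eqref{sm}, these statements concern the performance of the database on average. The probability of guilt of a named person still depends on the prior; we compute it in Section \ref{named}.

We know of no earlier analysis of this feedback in the island problem. In biometrics, DeCann and Ross \cite{DR} have studied galleries that are built up from their own searches, and noted that the errors depend on the order of arrival. Kerkvliet and Meester \cite{KM} avoid the uniform prior by a different route, namely by using belief functions.

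Mathematically, a self-fed database is a random greedy independent set (see \cite{KMMS}) in which vertices are picked in proportion to their weights $w(v)$. Yellin's formula is then the weighted Caro--Wei bound $\sum_v w(v)/(d(v)+1)$, where $d(v)$ is the degree \cite{Ca,We,STY}. This bound is known to be attained by deterministic greedy rules \cite{STY}, and in expectation by the uniformly random order, which ignores the weights. For the weighted order, Veldt \cite{Ve} shows that the complement is, in expectation, a 2-approximate vertex cover. The closest result that we know is that of Boppana, Halld\'orsson and Rawitz \cite{BHR}. It yields the first formula in \eqref{two} as a lower bound for the final database, but can fall short of the second by an unbounded factor (Section \ref{star}). Theorem \ref{greedy} reaches the second formula, and gives a sharp bound at each finite time as well.

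The paper is organised as follows. Section 2 sets up the model and treats the uniform prior. Section 3 deals with the classical case, Section 4 with dependent profiles and Section 5 with heterogeneous populations. Section 6 is about resemblance, and Section 7 contains examples. As in \cite{SM}, non-technical conclusions are collected in bulleted lists.

\section{A self-fed database}\label{model}
Let $X$ be a population of $N+1\geq2$ individuals. Crimes occur according to a Poisson process. Their criminals are drawn independently from a prior $(\beta_x)_{x\in X}$, with all $\beta_x>0$. Each individual has a profile, which is the same in all his crimes. The profiles are random and independent of the crimes.

The database starts empty, and after each crime it is searched for the criminal's profile. If there is a hit, the case is closed and nobody is enrolled. If there is none, the criminal is enrolled provided the crime is \emph{solvable} by other means. Crimes are solvable independently, with a fixed positive probability. We choose the unit of time so that $x$ commits solvable crimes at rate $\beta_x$, and let $T_x$ be the time of his first one. Thus the $T_x$ are independent and exponentially distributed, and $x$ is enrolled at time $T_x$ unless his profile is already present. The database at time $t$ is denoted by $\D_t$.

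Fix a profile $\Gamma$. Let $\Gamma_x$ be the indicator that $x$ has $\Gamma$, with $p_x=P(\Gamma_x=1)>0$, and put
\[ U=\sum_x\Gamma_x,\qquad b=\sum_x\beta_x\Gamma_x .\]
At time $t$ a new crime is committed by $C$, who has distribution $\beta$ and is independent of all the above. Let $I=\{\Gamma_C=1\}$. The only bearer who is ever enrolled is the one with the smallest $T_x$, and we call him $S$. A search for $\Gamma$ gives a hit, necessarily unique, on the event $H_t=\{T_S\le t\}$. We define the \emph{hit rate}, the \emph{rate of correct hits} and the \emph{effectiveness} by
\[ h(t)=P(H_t\mid I),\qquad g(t)=P(H_t,\,S=C\mid I),\qquad \pi(t)=\frac{g(t)}{h(t)}.\]
One may also let $\Gamma$ be an independent uniform choice from a finite list of all possible profiles. Then $h$, $g$ and $\pi$ are the rates over all cases together, whatever the criminal's profile.

Throughout, we write
\[ \psi(z)=1-e^{-z},\qquad z\in\mathbb R. \]
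This function is increasing and concave, and $\psi(z)/z=\int_0^1e^{-vz}dv$ is decreasing and convex. Given the profiles, $T_S$ is exponential with rate $b$, and independently of it $S=x$ with probability $\beta_x\Gamma_x/b$. Hence $P(I)=\sum_x\beta_xp_x$ and
\begin{equation}\label{basic}
P(I)\,h(t)=\E\sum_x\Gamma_x\beta_x\,\psi(tb),\qquad
P(I)\,g(t)=\E\sum_x\Gamma_x\beta_x^2\,\frac{\psi(tb)}{b}.
\end{equation}

\subsection{The uniform prior}
For a random variable $V\geq1$ with finite mean, and $\theta>0$, let
\begin{equation}\label{hv}
h_V(\theta)=\E\,\psi(\theta V),\qquad g_V(\theta)=\E\,\frac{\psi(\theta V)}{V},\qquad
\nu_V(\theta)=\frac{\E(Ve^{-\theta V})}{\E(e^{-\theta V})}.
\end{equation}
The function $h_V$ is an increasing bijection from $(0,\infty)$ to $(0,1)$.

\begin{definition}
The {\em island curve} of $V$ is the function $F_V$ on $(0,1)$ given by $F_V(h_V(\theta))=g_V(\theta)/h_V(\theta)$.
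\end{definition}

The derivative of $\nu_V$ is minus a variance, so $1/\nu_V$ is nondecreasing. Since $g_V'=h_V'/\nu_V$, the quotient $g_V(\theta)/h_V(\theta)$ is the average of $1/\nu_V$ over $(0,\theta)$ with weight $h_V'$. It follows that $F_V$ is nondecreasing, with
\begin{equation}\label{ends}
F_V(0+)=\frac1{\E V},\qquad F_V(1-)=\E(V^{-1}).
\end{equation}

Now let the prior be uniform, and let $V$ be distributed as $U$ given $I$. Then $b=U/(N+1)$, and \eqref{basic} says that $h(t)=h_V(\theta)$ and $g(t)=g_V(\theta)$ for $\theta=t/(N+1)$. Therefore
\begin{equation}\label{unif}
\pi(t)=F_V(h(t)),
\end{equation}
whatever the joint distribution of the $\Gamma_x$. If they are independent with $p_x=p$, then $V=1+{\rm Bin}(N,p)$, and with $u=\psi(\theta)$ we obtain
\begin{equation}\label{bin}
h_V=1-(1-u)(1-pu)^N,\qquad g_V=\frac{1-(1-pu)^{N+1}}{(N+1)p}.
\end{equation}

\subsection{Conclusions}
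\begin{itemize}
\item A self-fed database never contains a profile twice. The absence of duplicates is therefore no evidence that profiles are rare.
\item Under a uniform prior, the classical formula describes a very young database and Yellin's formula a very old one.
\end{itemize}

\section{The classical case}
In this section the $\Gamma_x$ are independent with $p_x=p\in(0,1)$, and the prior is arbitrary. For comparison with \eqref{sm}, we measure the age of the database in offenders instead of time. List the individuals as $x_1,\dots,x_{N+1}$ in increasing order of $T_x$, and let \emph{stage $n$} be the moment just after $T_{x_n}$. Put
\[ q_j=P(C\in\{x_1,\dots,x_j\}),\qquad a_j=q_j-q_{j-1}=\E\beta_{x_j},\qquad q_0=0.\]
If all of $x_1,\dots,x_n$ were enrolled, the odds on a unique hit being correct would be \eqref{sm}. Let $O_n$ denote these odds for the self-fed database at stage $n$.

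The sequence $a_j$ is nonincreasing. To see this, condition on $x_1,\dots,x_{j-1}$, and let $M$ be the total prior of the others. The next two individuals are $x,y$, in this order, with probability $\beta_x\beta_y/(M(M-\beta_x))$. So of any given pair, the one with the larger prior is the more likely to come first.

\begin{thm}\label{classic}
In the classical case we have, for every prior,
\begin{equation}\label{exact}
O_n=\frac{\sum_{j=1}^n(1-p)^{j-1}(q_j-q_{j-1})}{p\sum_{j=1}^n(1-p)^{j-1}(1-q_j)},
\end{equation}
and
\begin{equation}\label{double}
\frac1{Np}\le O_{n'}\le 2\,O_n\qquad\mbox{for }1\le n\le n'\le N+1.
\end{equation}
The constant $2$ is best possible. The same holds for any other order, fixed or random, that is independent of $C$ and the profiles and has nonincreasing $a_j$.
\end{thm}

\begin{proof}
Given $I$, we have $C=x_i$ with probability $a_i$, and the others have $\Gamma$ independently with probability $p$. In that case $S=x_i$ with probability $(1-p)^{i-1}$, and $S=x_j$ with probability $p(1-p)^{j-1}$ for $j<i$. There is a hit when $S\in\{x_1,\dots,x_n\}$. Summing over $i$ gives \eqref{exact}.

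Let $c_k=a_k-a_{k+1}\ge0$, with $a_{N+2}=0$. Then $a_j=\sum_{k\ge j}c_k$ and $1-q_j=\sum_{k\ge j}c_k(k-j)$. Writing $W_l=\sum_{j=1}^l(1-p)^{j-1}$, we get
\[ \frac1{pO_n}=\frac{\sum_kc_k\sum_{j\le k\wedge n}(1-p)^{j-1}(k-j)}{\sum_kc_kW_{k\wedge n}}.\]
The weights $(1-p)^{j-1}$ decrease, so the weighted mean of $j$ in the inner sum lies between $1$ and $(k+1)/2$. Hence
\[ \frac{R_n}2\le\frac1{pO_n}\le R_n,\qquad\mbox{where}\quad
R_n=\frac{\sum_k(k-1)c_kW_{k\wedge n}}{\sum_kc_kW_{k\wedge n}}\le N.\]
For $n\le n'$, both $k-1$ and $W_{k\wedge n'}/W_{k\wedge n}$ are nondecreasing in $k$. Chebyshev's sum inequality with weights $c_kW_{k\wedge n}$ gives $R_{n'}\ge R_n$, and \eqref{double} follows. For the uniform prior, $O_{N+1}/O_1\to2$ as $p\to0$.
\end{proof}

\subsection{Conclusions}
\begin{itemize}
\item For small $np$, the odds \eqref{exact} are close to $q_n/(p\sum_{j\le n}(1-q_j))$. The factor $1-q_n$ in \eqref{sm} is thus replaced by its average over the history of the database. Each member keeps attracting the false hits of those who were still at large when he was enrolled.
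\item The odds \eqref{sm} become infinite at the last stage. Those of a self-fed database can at most double, so a large loss of effectiveness is never made good.
\end{itemize}

\section{Dependencies}
We now allow the $\Gamma_x$ to be dependent, and ask which prior is the least favourable. The answer is not evident. Frequent offenders are enrolled early and then account for many correct hits. On the other hand, they keep their doubles out, and these may be frequent offenders too. A comparison at equal times would be of little use, since $t$ depends on unknown rates. We therefore compare priors at equal hit rates.

\begin{definition}
The population is {\em balanced, with law $V$,} if for every $x\in X$ the conditional distribution of $U$ given $\Gamma_x=1$ is that of $V$.
\end{definition}

In a balanced population, $U$ given $I$ is distributed as $V$ for every prior. A population is balanced whenever the distribution of $(\Gamma_x)$ is invariant under a transitive group of permutations of $X$. Examples are the classical case, the homogeneous population with uncertain frequency of \cite[Section 5.1]{SM}, and a population of interchangeable sibships of equal size. No symmetry is required of the prior.

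\subsection{An inequality for one set of bearers}
The following lemma bounds a combination of the two sums in \eqref{basic} by a sum in which each bearer interacts with the others only through their number.

\begin{lemma}\label{key}
Let $a_1,\dots,a_k>0$ have sum $a$, and let $\nu,\theta>0$. Then
\[
\Big(\frac\nu a\sum_ia_i^2-a\Big)\psi(a)\ \ge\
\sum_ia_i\Big[\Big(\frac\nu k-1\Big)\psi(k\theta)+\Big(1-\frac k\nu\Big)e^{-k\theta}\,\psi\big(\nu(a_i-\theta)\big)\Big].
\]
\end{lemma}

\begin{proof}
Put $\kappa=k/\nu$, $z_i=\nu a_i$ and $w_i=a_i/a$, and let
\[ m=\frac1k\sum_iz_i,\qquad \rho=k\sum_iw_i^2\ge1,\qquad A=\sum_iw_ie^{-z_i}.\]
Then $a=\kappa m$, $w_i=z_i/(km)$ and $\sum_iw_iz_i=\rho m$. After division by $a$, the left hand side is $(\rho/\kappa-1)\psi(\kappa m)$. The right hand side becomes $L(A_0)+L'(A_0)(A-A_0)$, where
\[ L(v)=(1/\kappa-1)(1-v^\kappa),\qquad A_0=e^{-\nu\theta}.\]
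Since $L''(v)=(\kappa-1)^2v^{\kappa-2}\ge0$, this is at most $L(A)$. It therefore suffices to prove
\begin{equation}\label{goal}
(\rho-\kappa)\,\psi(\kappa m)\ge(1-\kappa)(1-A^\kappa).
\end{equation}

Let $\kappa\le1$. Jensen's inequality gives $A\ge e^{-\rho m}$, so $1-A^\kappa\le\psi(\rho\kappa m)\le\rho\,\psi(\kappa m)$. As $(1-\kappa)\rho\le\rho-\kappa$, this proves \eqref{goal}.

For $\kappa>1$ we rewrite \eqref{goal} as
\begin{equation}\label{goal2}
(\kappa-1)(A^\kappa-e^{-\kappa m})\le(\rho-1)\,\psi(\kappa m),
\end{equation}
and we may assume that $A>e^{-m}$. With $\varphi(z)=ze^{-z}$ we have $A=\frac1{km}\sum_i\varphi(z_i)$. The function $\varphi$ is increasing and concave on $[0,1]$ and decreasing afterwards. If $m\le1$, it therefore lies below its tangent at $m$ on all of $[0,\infty)$, which would give $A\le e^{-m}$. So $m>1$, and $\varphi\le e^{-1}$ implies $A\le e^{-1}$.

Let $c=4e^{-2}$. Since $z\varphi''(z)\le z^2e^{-z}\le c$, the function $\varphi(z)-cz\log(z/m)$ is concave on $(0,\infty)$. Jensen's inequality with equal weights yields
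\[ A-e^{-m}\le c\sum_iw_i\log(z_i/m)\le c\sum_iw_i(z_i/m-1)=c(\rho-1).\]
By the mean value theorem and $A\le e^{-1}$, the left hand side of \eqref{goal2} is at most
\[ \kappa(\kappa-1)e^{-(\kappa-1)}\,c\,(\rho-1).\]
The maximum of $u(u+1)e^{-u}$ over $u\ge0$ is attained at $(1+\sqrt5)/2$ and is less than $1$. Finally, $c<0.55<\psi(1)\le\psi(\kappa m)$. This proves \eqref{goal2}.
\end{proof}

\subsection{The uniform prior is the least favourable}

\begin{thm}\label{main}
Suppose that the population is balanced, with law $V$. Then for every prior and every $t>0$,
\[ \pi(t)\ \ge\ F_V(h(t)),\]
with equality for the uniform prior. In particular, $\pi(t)\ge1/\E(U\mid I)$ for all $t$, and $\lim_{t\to\infty}\pi(t)\ge\E(U^{-1}\mid I)$.
\end{thm}

\begin{proof}
Choose $\theta$ such that $h_V(\theta)=h(t)$, and let $\nu=\nu_V(\theta)$. Define
\begin{align*}
\eta_x(v)&=\Big(\frac{\nu\beta_x}v-1\Big)\psi(tv),\\
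\ell_x(k)&=\Big(\frac\nu k-1\Big)\psi(k\theta)+\Big(1-\frac k\nu\Big)e^{-k\theta}\,\psi\big(\nu(t\beta_x-\theta)\big).
\end{align*}
By the choice of $\nu$ we have $\E((1-V/\nu)e^{-\theta V})=0$. The only term of $\ell_x$ that involves the prior thus vanishes on average, and
\begin{equation}\label{ell}
\E\,\ell_x(V)=\nu g_V(\theta)-h_V(\theta)\qquad\mbox{for all }x.
\end{equation}
Apply Lemma \ref{key} to the numbers $t\beta_x$ with $\Gamma_x=1$, and divide by $t$. Together with \eqref{basic} and the balance of the population, this gives
\begin{align*}
P(I)\big(\nu g(t)-h(t)\big)&=\E\sum_x\Gamma_x\beta_x\eta_x(b)\ \ge\ \E\sum_x\Gamma_x\beta_x\ell_x(U)\\
&=\sum_x\beta_xp_x\,\E\,\ell_x(V)=P(I)\big(\nu g_V(\theta)-h_V(\theta)\big).
\end{align*}
Hence $g(t)\ge g_V(\theta)$, which is the required inequality. The remaining statements follow from \eqref{unif} and \eqref{ends}.
\end{proof}

\subsection{A match with a named individual}\label{named}
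Suppose now that we are told with whom the hit is, and when he was enrolled. For this question we need no balance, and we can allow false hits to be discovered. Assume that a solvable crime which produces only false hits still leads to the enrolment of its criminal with probability $r\in[0,1]$. The self-fed database has $r=0$. For $r=1$ every $x$ is enrolled at time $T_x$, so that membership is independent of the profiles. Define
\[ c_{y,s}(u)=\frac{\E(\Gamma_y\Gamma_se^{-ub})}{\E(\Gamma_se^{-ub})}.\]

\begin{prop}
Given $I$, given that $s$ is the only hit at time $t$, and given that he was enrolled at time $\tau\le t$, the odds on $C=s$ are
\begin{equation}\label{frozen}
\frac{\beta_s}{\sum_{y\ne s}\beta_y\,c_{y,s}(\tau^*)},\qquad\mbox{where }\ \tau^*=\tau+r(t-\tau).
\end{equation}
\end{prop}

\begin{proof}
Given the profiles, the density for $s$ to be enrolled at time $\tau$ as the first bearer, with no other bearer following before $t$, is
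\[ \Gamma_s\beta_se^{-b\tau}e^{-r(b-\beta_s)(t-\tau)}=\beta_se^{r\beta_s(t-\tau)}\cdot\Gamma_se^{-\tau^*b}.\]
The first factor on the right is not random. So the posterior probability of $C=y$ is proportional to $\beta_y\E(\Gamma_y\Gamma_se^{-\tau^*b})$.
\end{proof}

For $\tau^*=0$ this is the formula for a single suspect in \cite[Section 3.2]{SM}. If the $\Gamma_x$ are independent, then
\[ c_{y,s}(u)=\frac{p_ye^{-u\beta_y}}{1-p_y+p_ye^{-u\beta_y}},\]
which decreases in $u$. For $r=1$ we have $\tau^*=t$, and we recover the familiar fact that a unique match gains weight as the database grows \cite{BD2}. For $r=0$ the odds do not depend on $t$ at all. Further records, such as the number of earlier hits on $s$, would be additional evidence and are not included in \eqref{frozen}.

Note also that the first bearer to be enrolled, and the time at which this happens, do not depend on $r$. Theorems \ref{classic}, \ref{main} and \ref{het} therefore hold for every $r$, if all searches with at least one hit are counted and $S$ is taken to be the hit of longest standing.

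\subsection{Conclusions}
\begin{itemize}
\item In a balanced population, the hit rate and the distribution of the number of bearers determine a lower bound on the effectiveness. No prior is needed to state it, and it cannot be improved without knowledge of the prior.
\item If hits are never questioned, the odds \eqref{frozen} against a named member are fixed on the day of his enrolment. The later absence of a second match carries no information, because a second match could not have occurred.
\end{itemize}

\section{Heterogeneous populations}
Next, let the $\Gamma_x$ be independent with arbitrary frequencies, as in \cite[Section 4]{SM}. Such a population is in general not balanced, but it can be compared with a Poisson population which is.

\begin{thm}\label{het}
Let the $\Gamma_x$ be independent with $p^*=\max_xp_x<1$. Put $\lambda=\sum_xp_x/(1-p^*)$ and $V=1+{\rm Poisson}(\lambda)$. Then $\pi(t)\ge F_V(h(t))$ for every prior and every $t>0$. Explicitly, if $u\in(0,1)$ solves $h(t)=1-(1-u)e^{-\lambda u}$, then
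\begin{equation}\label{poi}
\pi(t)\ge\frac{1-e^{-\lambda u}}{\lambda\,h(t)}.
\end{equation}
\end{thm}

\begin{proof}
Take $\theta,\nu,\eta_x,\ell_x$ as in the proof of Theorem \ref{main}, for the present $V$. Let $M_x$ be independent Poisson variables with means $\lambda_x=p_x/(1-p^*)$, and put $K=\sum_xM_x$ and $R=\sum_x\beta_xM_x$. Since $\lambda_x\ge-\log(1-p_x)$, the variable $M_x$ is stochastically larger than $\Gamma_x$. So $\beta_x+R$ is stochastically larger than $b$ given $\Gamma_x=1$. As $\eta_x$ is decreasing,
\[ P(I)\big(\nu g(t)-h(t)\big)=\sum_x\beta_xp_x\,\E(\eta_x(b)\mid\Gamma_x=1)\ge\sum_x\beta_xp_x\,\E\,\eta_x(\beta_x+R).\]
Size-biasing a Poisson variable adds one to it. We use this twice, and in between we apply Lemma \ref{key} to the list containing $M_x$ copies of $t\beta_x$ for each $x$:
\begin{align*}
\sum_x\beta_x\lambda_x\,\E\,\eta_x(\beta_x+R)&=\E\sum_xM_x\beta_x\eta_x(R)\\
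&\ge\E\sum_xM_x\beta_x\ell_x(K)=\sum_x\beta_x\lambda_x\,\E\,\ell_x(1+K).
\end{align*}
Multiplying by $1-p^*$ and using \eqref{ell}, we again obtain $g(t)\ge g_V(\theta)$. Formula \eqref{poi} follows by evaluating \eqref{hv} with $u=\psi(\theta)$.
\end{proof}

\subsection{Conclusions}
\begin{itemize}
\item For a profile that is rare in every subpopulation, $\lambda$ is practically the expected number of bearers. The bound requires only this number and the hit rate. It does not involve the prior probabilities of the subpopulations.
\item By \eqref{bin}, the bound is approached on the classical island with uniform prior as $N\to\infty$ and $Np\to\lambda$. No better bound in terms of $\lambda$ and the hit rate exists.
\end{itemize}

\section{Resemblance instead of identity}
For faces or fingerprints, matching need not be transitive. Let $\sim$ be any reflexive and symmetric relation on $X$. Suppose that a trace left by $x$ matches exactly the members of $B_x=\{y:y\sim x\}$, and put $U_x=|B_x|$. The database is fed as before: $x$ is enrolled at time $T_x$ unless it already contains a member of $B_x$.

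We now consider all cases together, so that $U=U_C$ and there is no need to condition on $I$. No two members of the database resemble each other. So if $C\in\D_t$, then $C$ is the only hit, and the rate of correct unique hits is
\[ g(t)=P(C\in\D_t)=\E\sum_{x\in\D_t}\beta_x .\]
Let $h(t)$ be the probability of at least one hit, and $\pi(t)$ the probability that a unique hit is correct. Then $\pi(t)\ge g(t)/h(t)\ge g(t)$.

\subsection{Yellin's formula}
In this subsection the relation is fixed, so the prior may depend on it in any way.

\begin{thm}\label{greedy}
For every reflexive symmetric relation, every prior and every $t>0$,
\begin{equation}\label{cw}
\E\sum_{x\in\D_t}\beta_x\ \ge\ \sum_{x\in X}\frac{\beta_x}{U_x}\big(1-e^{-tU_x\beta_x}\big).
\end{equation}
In particular, $\lim_{t\to\infty}\pi(t)\ge\sum_x\beta_x/U_x=\E(U^{-1})$. Both bounds are equalities if $\sim$ is an equivalence relation and $\beta$ is constant on each class.
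\end{thm}

The inequality does not hold term by term, since an individual with a small prior may have almost no chance of being enrolled. We argue by induction, deleting the first member together with those who resemble him, in the manner of Shearer \cite{Sh}. The induction step rests on the following properties of
\[ f(\beta,u)=\frac\beta u\,\psi(u\beta),\qquad\beta,u>0.\]

\begin{lemma}\label{f}
{\rm(a)} If $0\le n<u$, then $f(\beta,u-n)-f(\beta,u)\ge nf(\beta,u)^2/(2\beta)$.

\noindent{\rm(b)} If $y_i=f(\beta_i,u_i)$ for $i=1,2$, then
\[ (\beta_1-\beta_2)(y_1-y_2)+\max(u_1,u_2)\,y_1y_2-\tfrac12(u_1y_1^2+u_2y_2^2)\ge0.\]
\end{lemma}

\begin{proof}
With $z=u\beta$ we have
\[ \partial_\beta f=\frac{\psi(z)+ze^{-z}}u,\qquad-\partial_uf=\frac{\beta\,(\psi(z)-ze^{-z})}{u^2}.\]
Moreover $\frac12\psi(z)^2\le\psi(z)-ze^{-z}\le\psi(z)^2$. The first inequality is equivalent to $z\le\sinh z$, and the second to $\psi(z)\le z$. Consequently
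\begin{equation}\label{der}
0<\partial_\beta f\le\frac2u,\qquad\frac{f^2}{2\beta}\le-\partial_uf\le f\,\partial_\beta f .
\end{equation}
Part (a) follows because $f$ is convex in $u$.

For (b), let $\beta=\gamma(y,u)$ be the solution of $f(\beta,u)=y$, which exists for all $y,u>0$. By \eqref{der}, $\partial_y\gamma\ge u/2$ and $0\le\partial_u\gamma\le y$. By symmetry we may assume that $\delta=u_1-u_2\ge0$. With $\Delta=y_1-y_2$, the expression in (b) equals
\[ J=(\beta_1-\beta_2)\Delta-\tfrac12u_1\Delta^2+\tfrac12\delta y_2^2.\]
If $\Delta\ge0$, then $\beta_1-\beta_2\ge\gamma(y_1,u_1)-\gamma(y_2,u_1)\ge\frac12u_1\Delta$, so $J\ge0$. If $\Delta<0$, then
\[ \beta_2-\beta_1=\big[\gamma(y_2,u_2)-\gamma(y_1,u_2)\big]-\big[\gamma(y_1,u_1)-\gamma(y_1,u_2)\big]\ge\tfrac12u_2|\Delta|-\delta y_1,\]
and therefore
\[ J\ge-\tfrac12\delta\Delta^2-\delta y_1|\Delta|+\tfrac12\delta(y_1+|\Delta|)^2=\tfrac12\delta y_1^2\ge0.\qedhere\]
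\end{proof}

\begin{proof}[Proof of Theorem \ref{greedy}]
We prove \eqref{cw} for arbitrary positive rates $\beta_x$, not necessarily summing to one, by induction on $|X|$. The empty population is trivial. For $Y\subseteq X$, let $g_Y(t)$ and $\Phi_Y(t)$ be the left and right hand sides of \eqref{cw} for the population $Y$, with $|B_x\cap Y|$ in place of $U_x$. If $s$ is enrolled first, the process starts afresh on $X\setminus B_s$. Hence
\[ g_X'=\sum_s\beta_s\big(\beta_s+g_{X\setminus B_s}-g_X\big).\]
We will show that for all $t>0$,
\begin{equation}\label{Q}
Q:=\sum_s\beta_s\big(\beta_s+\Phi_{X\setminus B_s}-\Phi_X\big)-\Phi_X'\ \ge\ 0.
\end{equation}
By the induction hypothesis, $d=g_X-\Phi_X$ then satisfies $d'\ge-d\sum_s\beta_s$. Since $d(0)=0$, this gives $d\ge0$.

Replacing $(t,\beta)$ by $(1,t\beta)$ multiplies $Q$ by $t^2$, so we may take $t=1$. Put $y_x=f(\beta_x,U_x)$ and $n_{sx}=|B_s\cap B_x|$. The sums below run over ordered pairs, and $s\sim x$ includes $s=x$. We have
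\[ \sum_s\beta_s^2-\Phi_X'=\sum_s\beta_s^2\psi(U_s\beta_s)=\sum_{s\sim x}\beta_sy_s.\]
Deleting $B_s$ removes the terms $y_x$ with $x\sim s$ from $\Phi_X$, and lowers $U_x$ by $n_{sx}$ in the other terms. By Lemma \ref{f}(a),
\[ Q\ge\sum_{s\sim x}\beta_s(y_s-y_x)+\frac12\sum_{s\not\sim x}n_{sx}\frac{\beta_s}{\beta_x}y_x^2 .\]
We symmetrise both sums and use $\frac{\beta_s}{\beta_x}y_x^2+\frac{\beta_x}{\beta_s}y_s^2\ge2y_sy_x$, to obtain
\begin{equation}\label{Q2}
2Q\ge\sum_{s\sim x}(\beta_s-\beta_x)(y_s-y_x)+\sum_{s\not\sim x}n_{sx}y_sy_x .
\end{equation}
Extended over all pairs, the last sum is a sum of squares. Indeed, with $Z_v=\sum_{x\in B_v}y_x$,
\begin{align*}
\sum_{s,x}n_{sx}y_sy_x=\sum_vZ_v^2&\ge\sum_v\big(2U_vy_vZ_v-U_v^2y_v^2\big)\\
&=\sum_{s\sim x}\Big[(U_s+U_x)y_sy_x-\tfrac12(U_sy_s^2+U_xy_x^2)\Big].
\end{align*}
Now subtract the pairs with $s\sim x$, using $n_{sx}\le\min(U_s,U_x)$, and substitute in \eqref{Q2}. The result is
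\[ 2Q\ge\sum_{s\sim x}\Big[(\beta_s-\beta_x)(y_s-y_x)+\max(U_s,U_x)\,y_sy_x-\tfrac12(U_sy_s^2+U_xy_x^2)\Big].\]
Every term is nonnegative by Lemma \ref{f}(b). This proves \eqref{Q}, and hence \eqref{cw}.

The bound on the effectiveness follows from $\pi(t)\ge g(t)$. In the stated case of equality, a class of $k$ individuals with rate $\beta$ contributes $\beta\psi(tk\beta)$ to both sides of \eqref{cw}, and eventually every search gives exactly one hit.
\end{proof}

\subsection{The classical formula}
We now fix the prior and let the relation be random, independently of the crimes. Only the pairwise match probabilities will matter.

\begin{thm}\label{mean}
If $\E U_x\le\Lambda$ for all $x$, then $\pi(t)\ge1/\Lambda$ for every prior and every $t>0$.
\end{thm}

\begin{proof}
Let $b_x=\sum_{y\in B_x}\beta_y$, and condition on the relation. A trace of $x$ can only give a hit if $T_y\le t$ for some $y\in B_x$, which has probability $\psi(tb_x)$. On the other hand, $x$ is certainly in $\D_t$ if $T_x\le t$ and $T_x$ is the smallest time in $B_x$. This has probability $\beta_x\psi(tb_x)/b_x$ (compare \cite{BHR}). Put $m_x=\E b_x$ and $a_x=\Lambda\beta_x$. By Jensen's inequality, and then because $\psi(z)/z$ decreases,
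\[ \Lambda\big(h(t)-\Lambda g(t)\big)\le\sum_x(m_x-a_x)\,a_x\frac{\psi(tm_x)}{m_x}\le\sum_x(m_x-a_x)\,\psi(ta_x).\]
The matrix $P(x\sim y)$ is symmetric, and $(\beta_x-\beta_y)(\psi(ta_x)-\psi(ta_y))\ge0$. Therefore
\[ \sum_xm_x\psi(ta_x)=\sum_{x,y}P(x\sim y)\beta_y\psi(ta_x)\le\sum_{x,y}P(x\sim y)\beta_x\psi(ta_x)\le\sum_xa_x\psi(ta_x).\]
So $h(t)\le\Lambda g(t)$.
\end{proof}

If the prior is uniform and $\E U_x=\Lambda$ for all $x$, then $\pi(t)\to1/\Lambda$ as $t\to0$, so the bound is sharp.

\subsection{Conclusions}
\begin{itemize}
\item Suppose that any two individuals match with probability at most $p$, and that the prior does not depend on which pairs actually do. Then the effectiveness is at least $1/(1+Np)$ at all times. This needs neither a uniform prior, nor independence between matches, nor transitivity.
\item In the limit of large times, Yellin's formula is a lower bound even if the prior does depend on who resembles whom.
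\end{itemize}

\section{Examples}

\subsection{Database effectiveness}
In \cite[Section 7.6]{SM}, the population has size $2\cdot10^7$, the frequency is $p=10^{-8}$, and $q_n$ is the square root of the fraction of the population considered for enrolment. Table \ref{t1} compares \eqref{sm} with \eqref{exact} for this order. The two nearly agree at first, but the self-fed database does not share in the later recovery. Even at the last stage, about one hit in sixteen is false.

\begin{table}[h]
\centering
\caption{Odds on a unique hit being correct}\label{t1}
\begin{tabular}{|l|c|c|c|c|c|}\hline
$n/(N+1)$&0.01&0.25&0.5&0.9&1\\ \hline
everybody enrolled, \eqref{sm}&55.6&20.0&24.1&102.7&$\infty$\\
self-fed, \eqref{exact}&53.6&15.1&13.5&14.3&14.9\\ \hline
\end{tabular}
\end{table}

\subsection{A statement without a prior}
Take the classical case with $N=10^7$ and $p=10^{-8}$. By Theorem \ref{main} and \eqref{bin}, the least possible effectiveness over all priors is about $0.909$ at very low hit rates. It is about $0.929$ at a hit rate of $50\%$ and $0.947$ at $90\%$, and it tends to Yellin's value $0.952$.

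\subsection{An unbalanced population}
The hypothesis of Theorem \ref{main} cannot simply be dropped. Let $X$ consist of two identical twins with prior $1/4$ each, and $M$ individuals with profiles of their own and prior $1/(2M)$ each. Let $\Gamma$ be a uniform choice from the $M+1$ profiles. Then $1/\E(U\mid I)=2/3$. However, \eqref{basic} gives $\pi(0+)=(M+2)/(2M+2)$, which is smaller for $M>2$, because the early hits come disproportionately from the twins. Theorem \ref{mean} gives the lower bound $1/2$, which is approached as $M\to\infty$.

\subsection{One individual with many look-alikes}\label{star}
The bound of \cite{BHR} for the final database reads $g(\infty)\ge\sum_x\beta_x^2/b_x$. It is exact for equivalence relations, but can be very weak otherwise. Suppose that one individual resembles $k^3$ others, no two of whom resemble each other, and that his prior is $k^2$ times that of each of them. Then $\sum_x\beta_x^2/b_x\le2/k^2$, whereas the bound $\E(U^{-1})$ of Theorem \ref{greedy} tends to $1/2$. For $k=10$ the two bounds are $0.017$ and $0.455$, and the true value is $0.835$.

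\medskip
All our results assume that nobody leaves the population or the database, and that all traces of an individual match the same set of people. Partial profiles that vary from crime to crime, and the deletion of old records, are not covered.

\end{document}
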